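# When Is a Shared Subspace a Shared Community Structure? A Sharp Threshold for Degree-Corrected Mixed Membership Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for Degree-Corrected Mixed-Membership (DCMM) networks assumes that the eigenspaces of several networks contain a shared subspace. We ask whether this subspace must itself be generated by communities. The answer depends on the norm $g$ of the average private projection matrix and on the average purity $\alpha$, which measures the weight of the pure nodes. If sharing is exact and $g<\alpha$, the shared subspace is the eigenspace of a DCMM with pure nodes, zero degrees being allowed. Its purity is at least $(\alpha-g)/(1-g)$. This bound is sharp, and the conclusion can fail at $g=\alpha$. If $g<\alpha$ and sharing holds up to an error $h$, the shared subspace is within $O(h)$ of a DCMM eigenspace of purity at least $(\alpha-g)/2$. The constant is polynomial in the shared dimension and in $1/(\alpha-g)$, and depends on nothing else. We also estimate the shared communities in polynomial time. For fixed dimensions and margin $\alpha-g$, the estimator is minimax rate-optimal under exact sharing when the number of networks is at most the squared signal-to-noise ratio of one network.

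## 1 Introduction

Several networks are often recorded on one set of nodes, such as trade between countries in different years or contacts between users on different platforms. Their communities need not agree, even in number. He, Qin and Tang (2026) model such data by giving each network its own DCMM and splitting its eigenspace into a shared part and a private part. The shared parts are assumed to be close. The private parts are assumed to be dispersed, meaning that their projection matrices have a small average. The shared part is then estimated from all the networks and transferred to a target.

These assumptions concern subspaces, whereas a practitioner wants communities. A DCMM eigenspace is special: once degrees are normalized away, the nodes lie in a simplex with pure nodes at its vertices. Passing to a subspace projects this simplex, and a projected simplex can be any polytope. The shared subspace could therefore define no memberships at all. This raises our question: *if DCMM networks share a subspace, must they share communities?*

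In general they need not. However, the dispersion condition, which was introduced to identify the shared subspace, also controls its shape. Below an explicit threshold it forces the shared polytope to be a simplex. The networks then have a common set of coarser communities, although none was postulated.

### 1.1 Closely Related Works

For one network, Jin, Ke and Luo (2024) developed the simplex geometry of DCMM, and Mao, Sarkar and Chakrabarti (2021) studied the role of pure nodes in identification. For several networks, Arroyo et al. (2021) assume a common invariant subspace. Agterberg, Lubberts and Arroyo (2025) and Park and Arroyo (2026) assume common memberships with network-specific degrees. Park and Arroyo also represent a common subspace by memberships, and note that this representation is generally not unique without further conditions. The shared-private decomposition used here comes from Li et al. (2024) and He et al. (2026). To our knowledge, no earlier work derives identifiable common memberships from that decomposition.

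For non-overlapping communities the question is elementary, since the functions common to several partitions are those of their finest common coarsening (cf. Gács and Körner, 1973). For mixed memberships, the relevant spaces are ranges of nonnegative projections (Flor, 1969; Abramovich, Aliprantis and Polyakis, 1994). The lattice structure of fixed points of positive operators is classical (see Christianson, 1989), as is the device of iterating an average of projections. The difficulty is that an average of oblique projections can fix more than the intersection of their ranges.

Approximate cluster structure of eigenvectors has been studied for Markov chains and graphs (Deuflhard and Weber, 2005; Lee, Oveis Gharan and Trevisan, 2014; Macgregor and Sun, 2022). Our operator is neither symmetric nor stochastic, but we borrow radial projection and random partitioning from Lee et al.

### 1.2 Main Contributions

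First, we prove that exact sharing and $g<\alpha$ imply the existence of unique shared communities, with purity at least $(\alpha-g)/(1-g)$. The networks may have different pure nodes, and some may have none.

Second, we show that neither the threshold nor the purity bound can be improved.

Third, we prove that for $g<\alpha$ the conclusion is stable, with an error linear in the sharing error. The constant does not depend on the number of nodes, networks or private dimensions, or on degree heterogeneity.

Finally, we give an estimator of the shared communities and a minimax lower bound. The two match in the regime stated in the abstract.

### 1.3 Organization and Notations

***Organization***: Section 2 sets up the model and Section 3 gives the algorithm. Section 4 states the theory, Section 5 constructs the extremal examples, and Section 6 concludes. The remaining proofs are in the appendices.

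***Notations***: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal P_V$ for the orthogonal projection onto $V$. Inequalities, absolute values, and the positive and negative parts $x_+,x_-$ are entrywise. The vector $x1_J$ equals $x$ on $J$ and zero elsewhere. The letters $c,C$ denote positive absolute constants that may change between statements.

## 2 Methodology

### 2.1 Review of DCMM

A DCMM on $d$ nodes has probability matrix $H=\Theta\Pi P\Pi^\top\Theta$. Here $\Theta=\operatorname{diag}(\theta_i)$ holds the degree parameters, the rows $\pi_i$ of $\Pi$ are probability vectors in $\mathbb R^K$, and $P$ is symmetric and nonsingular. When $W=\Theta\Pi$ has full column rank, the column spaces of $H$ and $W$ coincide.

**Definition 1.** A nonnegative $d\times K$ matrix $W$ is a *community basis* if, for every $k$, the set $C_k$ of rows whose only nonzero entry is in column $k$ is nonempty. These rows are the *pure nodes*. The column space $V$ of $W$ is a *community space*, and its *purity* is
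$$
\alpha(V)=\min_{f\in V,\ \|f\|=1}\ \sum_{i\in C_1\cup\dots\cup C_K}f_i^2\in(0,1].
$$
For any other subspace we set $\alpha(V)=0$.

Since $Wb\ge0$ exactly when $b\ge0$, the columns of $W$ generate the extreme rays of $V\cap\mathbb R_+^d$. Thus $V$ determines them up to order and scale, and $\alpha(V)$ is well defined. The row sums of $W$ are the degrees and the normalized rows are the memberships. A zero row is a node of degree zero.

Purity equals one for non-overlapping communities. In general, Jensen's inequality gives
$$
\alpha(V)\ \ge\ \min_k\frac{\sum_{i\in C_k}\theta_i^2}{\sum_i\theta_i^2\pi_{ik}}.\tag{1}
$$

### 2.2 Shared and Private Subspaces

Consider $M$ networks, namely a target and its informative sources. Let $V_m$ be the column space of $H_m$, of dimension $K_m$. Put
$$
\mathcal P_m=\mathcal P_{V_m},\qquad \Sigma=\frac1M\sum_m\mathcal P_m,\qquad \alpha_m=\alpha(V_m),\qquad\alpha=\frac1M\sum_m\alpha_m .
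$$
When $\alpha_m>0$, let $W_m$ be a community basis of $V_m$.

Let $S$ be the shared subspace, of dimension $s\ge1$. Let $U$ be an orthonormal basis matrix of $S$, with rows $u_i^\top$, and let $Q=I-UU^\top$. Define
$$
h^2=\frac1M\sum_m\|(I-\mathcal P_m)U\|_F^2,\qquad g=\|Q\Sigma Q\|.
$$
Sharing is *exact* if $h=0$. In that case $S\subseteq V_m$ for all $m$, and $g$ is the norm of the average private projection matrix.

These definitions cover Assumption 3 of He et al. (2026). If that assumption holds with constants $h_0$ and $g_M$, and $S$ is the shared subspace of the target, then $h^2\le h_0^2/2$ and $g\le g_M+h_0^2/2$.

## 3 Algorithm

The algorithm estimates $S$ by averaging projections, as in Fan et al. (2019) and He et al. (2026), and then searches for vertices in this estimate. It combines local averaging (Bhattacharyya and Kannan, 2020), the cone normalization of Mao, Sarkar and Chakrabarti (2018), and successive projection (Gillis and Vavasis, 2014). Neighborhoods are measured by squared row norms. As a result, a Frobenius bound on the subspace error suffices for the analysis.

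**Algorithm 1.** The inputs are the adjacency matrices $X_m$, the dimensions $K_m$ and $s$, and a number $\alpha_*\in(0,1]$.

1. Let $\hat{\mathcal P}_m$ project onto the $K_m$ eigenvectors of $X_m$ with the largest absolute eigenvalues. Let $\hat U$ hold the top $s$ eigenvectors of $\hat\Sigma=M^{-1}\sum_m\hat{\mathcal P}_m$.
2. For each nonzero row $\hat u_i$, put $\hat r_i=\|\hat u_i\|$ and $\hat z_i=\hat u_i/\hat r_i$. Give $\hat z_i$ the weight $\hat r_i^2$.
3. Take the smallest closed ball centered at $\hat z_i$ that has weight at least $\alpha_*/8$. Let $\bar z_i$ be the weighted mean of the points in it.
4. Let $q$ be the point of least norm in $\operatorname{conv}\{\bar z_i\}$, and put $p_i=\bar z_i/\langle q,\bar z_i\rangle$.
5. Choose $s$ of the $p_i$ in turn, each time taking the one farthest from the span of those already chosen. Let $\hat A$ have them as rows.
6. Return $\hat W=(\hat U\hat A^{-1})_+$, with columns scaled to unit norm.

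If a step is undefined, return the first $s$ columns of $I_d$. The computation consists of matrix decompositions, sorting and one convex quadratic program.

## 4 Statistical Theory

### 4.1 Basic Assumptions

**Assumption 1.** The margin $\gamma=\alpha-g$ is positive.

**Assumption 2.** The $X_m$ are symmetric, and the entries $(X_m)_{ij}\sim\operatorname{Bernoulli}((H_m)_{ij})$, $i\le j$, are independent over $(m,i,j)$. Each $H_m$ has rank at most $K$ and row sums at most $D$, where $D\ge\log d$ and $d\ge2$. Its nonzero eigenvalues are at least $\Delta$ in absolute value.

We write
$$
\alpha_0=\frac{\alpha-g}{1-g},\qquad L=\frac{3s}{\gamma},\qquad\zeta=\frac{\sqrt D}{\Delta}.
$$
Under Assumption 1, $\alpha_0\ge\gamma$. He et al. (2026) require $g_M\to0$, so Assumption 1 eventually holds in their setting if $h_0\to0$ and the average purity stays bounded below. Assumption 2 is used only for estimation.

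### 4.2 Exact Sharing

**Theorem 1 (Shared communities).** *Let $h=0$.*

*(a) Under Assumption 1, $S$ is a community space and $\alpha(S)\ge\alpha_0$.*

*(b) Under Assumption 1, let $W_0$ be a community basis of $S$. For each $m$ with $\alpha_m>0$, we have $W_0=W_m\Gamma_m$, where the $K_m\times s$ matrix $\Gamma_m$ is itself a community basis.*

*(c) For any $g$, suppose that $S$ contains a strictly positive vector. Then the number of extreme rays of the cone generated by $u_1,\dots,u_d$ is at most the number of eigenvalues of $\Sigma$ in $[\alpha,1]$.*

Part (b) describes a hierarchy. Nodes are mixed members of the communities of network $m$, and those communities are mixed members of the $s$ shared communities. The composition is the same for every $m$. The zero rows of $W_0$ are the nodes at which all of $S$ vanishes, so there are none if $S$ contains a positive vector.

Part (c) applies above the threshold as well. Each vertex of the shared polytope beyond the first $s$ requires a private eigenvalue of size at least $\alpha$.

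**Theorem 2 (Sharpness).**

*(a) For every $\alpha\in(0,1)$ there is a family of four-community DCMMs, each of purity $\alpha$, with $s=3$, $h=0$ and $g=\alpha$, for which $S$ is not a community space.*

*(b) For all $0<g<\alpha<1$ with $g/\alpha$ rational, there is a family of three-community DCMMs, each of purity $\alpha$, with $s=2$, $h=0$ and this value of $g$, for which $\alpha(S)=\alpha_0$.*

Since $\alpha$ can be arbitrarily small in (a), the condition $g\to0$ alone does not produce shared communities.

### 4.3 Approximate Sharing

**Theorem 3 (Stability).** *There is an absolute constant $c$ with the following property. Suppose that Assumption 1 holds, $\eta\in(0,1)$ and $h\le L^{-c}\eta^2$. Then there is an $s$-dimensional community space $V_0$ with*
$$
\|\mathcal P_{V_0}-\mathcal P_S\|_F\le L^c\,h/\eta,\qquad\alpha(V_0)\ge\alpha_0-\eta .
$$

**Corollary 1.** *Under Assumption 1, for any $h$, there is an $s$-dimensional community space $V_0$ with*
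$$
\|\mathcal P_{V_0}-\mathcal P_S\|_F\le L^ch,\qquad\alpha(V_0)\ge\gamma/2 .
$$
*If $W_0$ is its community basis with unit columns, there are matrices $\Gamma_m\ge0$ such that*
$$
\frac1M\sum_{m:\,\alpha_m>0}\alpha_m\|W_0-W_m\Gamma_m\|_F^2\le L^ch^2 .
$$

The purity guarantee is essential to these statements. Without it, one could manufacture pure nodes by moving $s$ nodes to the corners of an enclosing simplex.

The order $h$ cannot be improved. Take every $V_m=\operatorname{span}\{(1,0)^\top\}$ and $U=(\sqrt{1-h^2},-h)^\top$ with $h\le1/2$. Then $\gamma\ge3/4$, and the nearest one-dimensional community space is at distance $\sqrt2h$.

### 4.4 Estimation of the Shared Communities

Let $\ell(\hat W,W_0)$ be the minimum of $\|\hat W-W_0\|_F$ over orderings of the columns.

**Theorem 4 (Upper bound).** *Let Assumptions 1 and 2 hold, let $0<\alpha_*\le\gamma/2$, and let $W_0$ be as in Corollary 1. Then Algorithm 1 satisfies*
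$$
\mathbb E\,\ell^2(\hat W,W_0)\le\Big(\frac{3s}{\alpha_*}\Big)^{c}\Big(\frac{K\zeta^2}{M}+\zeta^4+h^2\Big).
$$

Let $\theta_i^0$ and $\pi_i^0$ be the row sums and normalized rows of $W_0$, and define $\hat\pi_i$ from $\hat W$ in the same way. After matching labels, $\sum_i(\theta_i^0)^2\|\hat\pi_i-\pi_i^0\|_1^2\le4s\,\ell^2$. The theorem therefore also bounds the degree-weighted membership error.

**Theorem 5 (Lower bound).** *Fix $K\ge s\ge2$ and $\gamma_0\in(0,1)$. There are $c_1,d_1>0$, depending only on $s$ and $\gamma_0$, such that for $d\ge d_1$, $\log d\le D\le d/2$ and $0<\Delta\le D/(4s)$,*
$$
\inf_{\hat W}\ \sup\ \mathbb E\,\ell^2(\hat W,W_0)\ge c_1\min\{1,\zeta^2/M\}.
$$
*The supremum is over families that satisfy $h=0$, $\gamma\ge\gamma_0$ and Assumption 2.*

On this class, Algorithm 1 with $\alpha_*=\gamma_0/2$ is rate-optimal whenever $M\le\zeta^{-2}$. The bound of He et al. (2026) for the whole target eigenspace contains a first-order private term that does not decrease with $M$. Theorems 1 and 4 identify a coarsening of the target's memberships whose squared error, in this range, gains the full factor $M$.

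## 5 Extremal Examples

This section proves Theorem 2. In each family all networks have the same $\Theta$, with $\sum_i\theta_i^2=1$. The matrices $P$ may be any nonsingular symmetric matrices with entries in $[0,1]$.

**A shared square.** Fix an even $n\ge1/\alpha$. Take four corner nodes with $\theta_i^2=\alpha/4$ and $n$ central nodes with $\theta_i^2=(1-\alpha)/n$. There is one network for each $\sigma\in\{\pm1\}^n$ with zero sum. Corner $k$ is pure in community $k$. Central node $j$ has membership $(\frac12,0,\frac12,0)$ if $\sigma_j=1$, and $(0,\frac12,0,\frac12)$ otherwise. The eigenspace is spanned by
$$
\Theta(1,1,1,1,\mathbf 1),\quad\Theta(1,0,-1,0,\mathbf 0),\quad\Theta(0,1,0,-1,\mathbf 0),\quad p_\sigma=\Theta(1,-1,1,-1,\sigma).
$$

These vectors are orthogonal, and so are their restrictions to the corners. The corners carry the fractions $\alpha,1,1,\alpha$ of their squared norms, so each network has purity $\alpha$. Let $S$ be the span of the first three. The average of $p_\sigma p_\sigma^\top$ is block diagonal, with nonzero eigenvalues $\alpha$ and $(1-\alpha)/(n-1)\le\alpha$. Hence $g=\alpha$.

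Finally, $S\cap\mathbb R_+^d=\{\Theta\Pi b:b\ge0,\ b_1+b_3=b_2+b_4\}$ has four extreme rays, while $\dim S=3$. So $S$ is not a community space, which proves (a).

**Maximal loss of purity.** Let $\nu=g/\alpha$ and choose $n\ge1/g$ with $\nu n$ an integer. Take two end nodes with $\theta_i^2=\alpha_0/2$, pure in communities 1 and 2, and $n$ middle nodes with $\theta_i^2=(1-\alpha_0)/n$. There is one network for each set $J$ of $\nu n$ middle nodes. The nodes in $J$ are pure in community 3, and the other middle nodes have membership $(\frac12,\frac12,0)$.

Let $S$ be spanned by $\Theta\mathbf 1$ and $\Theta(1,-1,\mathbf 0)$. It is a community space whose only pure nodes are the ends, so $\alpha(S)=\alpha_0$. Put $t=\nu(1-\alpha_0)$, and note that $1-t=\alpha_0/\alpha$. The coefficient vectors $(1,1,0)$, $(1,-1,0)$ and $(0,0,1)$ give a basis of each eigenspace that is orthogonal both overall and on the pure nodes. The pure fractions are $\alpha_0/(1-t),1,1$, so each network has purity $\alpha$.

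The private unit vector is $p_J=\Theta(1_J-t\mathbf 1)/\sqrt{t(1-t)}$. Its mean $\bar p$ over $J$ satisfies
$$
\|\bar p\|^2=\frac{\nu^2\alpha_0(1-\alpha_0)}{t(1-t)}=\nu\alpha=g .
$$
The differences $p_J-\bar p$ lie in the space of zero-sum vectors supported on the middle nodes, which is orthogonal to $\bar p$. By permutation symmetry, their covariance on that space is $(1-g)/(n-1)\le g$ times the identity. The average of $p_Jp_J^\top$ therefore has norm $g$, which proves (b). ∎

## 6 Conclusions and Future Work

A subspace shared exactly by DCMM networks is generated by common communities when $g<\alpha$, and this threshold is sharp. Below it, the communities are stable under approximate sharing and can be estimated by pooling the networks.

We have not optimized the power of $L$ in Theorem 3, and we do not know whether the dependence on $s$ is necessary. We also leave open the minimax rate for $M\gg\zeta^{-2}$, where the bias term $\zeta^4$ dominates our bound. Yang and Ma (2025) study a related bias of projection averaging.

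## Appendix A: Preliminary Lemmas

Call a community basis $W$ *standard* if $\sum_{i\in C_k}W_{ik}^2=1$ for all $k$. Let $W^\circ$ be $W$ with its non-pure rows set to zero. For a standard basis of $V$,
$$
(W^\circ)^\top W^\circ=(W^\circ)^\top W=I,\qquad\alpha(V)=\|W\|^{-2}.
$$
For $\alpha_m>0$, take $W_m$ standard and put $E_m=W_m(W_m^\circ)^\top$. This is a nonnegative projection onto $V_m$, with $\|E_m\|\le\alpha_m^{-1/2}$ and $\|I-E_m\|\le2\alpha_m^{-1/2}$. For $\alpha>0$ define
$$
T=\frac1{M\alpha}\sum_{m:\,\alpha_m>0}\alpha_mE_m\ \ge0,\qquad\Sigma_0=UU^\top+Q\Sigma Q .
$$

**Lemma 1.** *For every $x$, $\alpha\|T^\top x\|^2\le x^\top\Sigma x$. Moreover, $\|TU-U\|_F\le2h/\sqrt\alpha$ and $\|\Sigma-\Sigma_0\|\le2h$.*

*Proof.* Since $E_m^\top=E_m^\top\mathcal P_m$, the Cauchy–Schwarz inequality gives
$$
\|T^\top x\|\le\frac1{M\alpha}\sum_m\sqrt{\alpha_m}\,\|\mathcal P_mx\|\le\sqrt{x^\top\Sigma x/\alpha}.
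$$
The second bound follows in the same way from $(E_m-I)U=(E_m-I)(I-\mathcal P_m)U$. For the third, write $\Sigma_0-\Sigma=UU^\top(I-\Sigma)+Q(I-\Sigma)UU^\top$ and use $\|(I-\Sigma)U\|\le\|(I-\Sigma)^{1/2}U\|_F=h$. ∎

**Lemma 2.** *Under Assumption 1, let $T_0=UU^\top+TQ$ and $\kappa=3/\gamma$. There is a projection $F$ onto $S$ such that, for $n\ge1$,*
$$
\|F\|\le\kappa,\qquad\|T_0^n\|\le\kappa,\qquad\|T_0^n-F\|\le(4/\gamma)e^{-(n-1)\gamma/2}.
$$

*Proof.* Lemma 1 gives $\|T\|\le\alpha^{-1/2}$ and $\|QT\|\le\rho:=\sqrt{g/\alpha}$. Also $1-\rho\ge\gamma/(2\alpha)\ge\gamma/2$. Since $(TQ)^k=T(QT)^{k-1}Q$, we get $\sum_{k\ge n}\|(TQ)^k\|\le(2/\gamma)\rho^{n-1}$. Using $QU=0$, induction shows that
$$
T_0^n=UU^\top\sum_{k=0}^{n-1}(TQ)^k+(TQ)^n .
$$
Take $F=UU^\top\sum_{k\ge0}(TQ)^k$. Its range lies in $S$ and $FU=U$, so it is a projection onto $S$. The three bounds follow. ∎

**Lemma 3.** *Let $V$ be an $s$-dimensional community space. For each $v$, let $x_v\ge0$ be nonzero and supported on pure nodes of community $v$. Then some unit vector $x$ that is a nonnegative combination of the $x_v$ satisfies $\|\mathcal P_Vx\|^2\le\alpha(V)$.*

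*Proof.* Let $W$ be a standard basis, with columns $w_v$. By the Perron–Frobenius theorem, $W^\top W$ has a unit eigenvector $b\ge0$ with eigenvalue $1/\alpha(V)$. Put $x=\sum_vb_vx_v/\langle w_v,x_v\rangle$. Then $W^\top x=(W^\circ)^\top x=b$. Hence $\|x\|\ge1$ and $\|\mathcal P_Vx\|^2=b^\top(W^\top W)^{-1}b=\alpha(V)$. Normalize $x$. ∎

From now on $r_i=\|u_i\|$, so that $\|r\|^2=s$. We put $z_i=u_i/r_i$, and let $z_i$ be any unit vector if $r_i=0$.

## Appendix B: Proof of Theorem 1

Part (c) is trivial if $\alpha=0$, so let $\alpha>0$. Since $h=0$, we have $TU=U$, $T=T_0$ and $\Sigma=\Sigma_0$.

Suppose first that the cone generated by the $u_i$ contains no line. It is then generated by its $N\ge s$ extreme rays. Let $C_v$ be the nonempty set of nodes with $u_i\neq0$ on ray $v$, and put $x_v=r1_{C_v}$.

For $i\in C_w$, the identity $u_i=\sum_jT_{ij}u_j$ and extremality force every nonzero summand to lie on ray $w$. Thus $Tx_v$ and $x_v$ agree on $C_1\cup\dots\cup C_N$. Every $x\in\operatorname{span}\{x_v\}$ therefore satisfies $\|x\|^2=x^\top Tx\le\|T^\top x\|\,\|x\|$. By Lemma 1,
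$$
x^\top\Sigma x\ge\alpha\|x\|^2\qquad\text{for all }x\in\operatorname{span}\{x_1,\dots,x_N\}.\tag{2}
$$
So $\Sigma$ has at least $N$ eigenvalues in $[\alpha,1]$. If $S$ contains a positive vector, the cone contains no line, and (c) follows.

Now let $g<\alpha$. The triangle inequality gives $r\le Tr$. Hence $r\le T^nr$ for all $n$, and $r\le Fr$ by Lemma 2. Writing $Fr=Ub$, we obtain $\langle b,u_i\rangle\ge\|u_i\|$ for all $i$. The cone thus contains no line, and (2) applies. Exactly $s$ eigenvalues of $\Sigma$ exceed $g$, so $N=s$.

Let $A$ have generators of the $s$ rays as its rows. Then $UA^{-1}$ is a community basis of $S$, with pure sets $C_v$. For the vector $x$ of Lemma 3, (2) gives
$$
\alpha\le x^\top\Sigma x\le g+(1-g)\|\mathcal P_Sx\|^2\le g+(1-g)\,\alpha(S).
$$
This proves (a).

For (b), we have $W_0=E_mW_0=W_m\Gamma_m$ with $\Gamma_m=(W_m^\circ)^\top W_0\ge0$. A row of $W_0$ that is pure in $v$ is a nonnegative combination of the rows of $\Gamma_m$. At least one row of $\Gamma_m$ is therefore pure in $v$. ∎

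## Appendix C: Proofs of Theorem 3 and Corollary 1

When $h>0$, the extreme rays may be determined by nodes of negligible weight, and the preceding argument fails. We first locate $s$ heavy clusters of directions with crude accuracy. A dichotomy for positive parts then improves the accuracy to order $h$.

In this appendix, $a\lesssim b$ means $a\le L^cb$ for an absolute constant $c$, and $O(\cdot)$ and $\gtrsim$ are read in the same way. Put $\delta=L^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. The hidden exponents never depend on $c_0$. Since $L\ge3$, a term $O(\delta^{1/4})$ can thus be made smaller than any fixed power of $1/L$. By Theorem 1 we may assume $h>0$.

**Step 0: a nonnegative approximate projection.** Put $\epsilon=2h/\sqrt\alpha$. Since $T-T_0=(TU-U)U^\top$, we have $\|T-T_0\|\le\epsilon$. By Lemma 2, choose $n\lesssim1/\delta$ with $\|T_0^n-F\|\le\delta/2$. Define
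$$
\beta=2n\kappa^2\epsilon/\delta,\qquad\text{so that}\qquad h\le\beta\lesssim h/\delta^2 .
$$
If the constant in the theorem is large enough in terms of $c_0$, then $\beta\le\delta\eta^2$.

The identity $T^k-T_0^k=\sum_{j<k}T^j(T-T_0)T_0^{k-1-j}$ gives, by induction on $k\le n$, the bounds $\|T^k\|\le2\kappa$ and $\|T^k-T_0^k\|\le2k\kappa^2\epsilon$. Hence $B=T^n$ satisfies
$$
B\ge0,\qquad\|B-F\|\le\delta,\qquad\|BU-U\|_F\le2n\kappa\epsilon\le\beta\delta .\tag{3}
$$
Let $y=B^\top r\ge0$, and give a set $J$ of nodes the mass $\mu(J)=\sum_{j\in J}y_jr_j$. Since $F^2=F$, we have $\|B^2-B\|\lesssim\delta$, and therefore
$$
\|y\|\lesssim1,\qquad\|B^\top y-y\|\lesssim\delta .\tag{4}
$$

**Step 1: the mass lies in $s$ small cells.** Put $\omega_{ij}=y_iB_{ij}r_j$. By (3) and (4),
$$
\tfrac12\sum_{i,j}\omega_{ij}\|z_i-z_j\|^2=(B^\top y-y)^\top r-\sum_iy_i\langle z_i,(BU-U)_{i\cdot}\rangle\lesssim\delta .
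$$
Since $\sum\omega_{ij}\lesssim1$, it follows that $\sum\omega_{ij}\|z_i-z_j\|\lesssim\delta^{1/2}$.

Partition $\mathbb R^s$ by a uniformly shifted grid of side $\delta^{1/4}$, and group the nodes into cells according to $z_i$. Nodes $i$ and $j$ are separated with probability at most $\sqrt s\,\|z_i-z_j\|\delta^{-1/4}$. Fix a shift for which the separated pairs have total $\omega$-weight $O(\delta^{1/4})$.

Let $I_0,\dots,I_s$ be any disjoint unions of cells, and put $\Omega_{kl}=(y1_{I_k})^\top B(r1_{I_l})$. By (4) and the choice of shift, $\Omega$ is within $O(\delta^{1/4})$ of $\operatorname{diag}(\mu(I_k))$. Replacing $B$ by $F$ shows that $\Omega$ is also within $O(\delta)$ of a matrix of rank at most $s$. Hence $\min_k\mu(I_k)\le\mu_0$, for a number $0<\mu_0\lesssim\delta^{1/4}$ that does not depend on the unions.

In particular, every cell outside the $s$ heaviest has mass at most $\mu_0$. These cells have total mass at most $2(s+1)\mu_0$. Otherwise they could be packed greedily into $s+1$ unions, each of mass greater than $\mu_0$.

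Let $J_1,\dots,J_s$ be the $s$ heaviest cells, with the nodes having $r_i=0$ removed. Call a unit vector $a_v$ *admissible* if $\|z_j-a_v\|\le\sqrt s\,\delta^{1/4}$ for all $j\in J_v$. Every $z_j$ with $j\in J_v$ is admissible.

**Step 2: approximate coordinates.** Let $A$ have admissible rows $a_v^\top$, let $R$ have columns $r1_{J_v}$, and put $Y=U-RA$. Step 1 and (3) give
$$
\|U^\top BY\|\le\sum_jy_j\|Y_{j\cdot}\|\lesssim\delta^{1/4},\qquad\|QBY\|=\|Q(B-F)Y\|\lesssim\delta .
$$
Thus $\|U-BRA\|\lesssim\delta^{1/4}$. It follows that $A$ is invertible, with $\|A^{-1}\|\le2\|BR\|\lesssim1$. Also $\|A\|\le\sqrt s$.

The columns $\phi_v$ of $\Phi=UA^{-1}$ form a basis of $S$, and
$$
\phi_w(i)=r_i\big(\mathbb 1\{v=w\}+O(\delta^{1/4})\big)\ \text{ for }i\in J_v,\qquad\mu(J_v)\gtrsim1 .\tag{5}
$$
For the last bound, let $e_v$ be the $v$th coordinate vector. Since $BRe_v\ge0$,
$$
\mu(J_v)=r^\top BRe_v\ge\|U^\top BRe_v\|\ge\|A^{-1}e_v\|-O(\delta^{1/4})\gtrsim1 .
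$$

**Step 3: a dichotomy.** We claim the following.

$(\ast)$ *If $0\ne f\in S$ and $\|f_+\|\ge\beta\|f\|$, then $\mu(J_v\cap\{f\le0\})\le\mu(J_v)/(4s)$ for some $v$.*

Put $x=f_+/\|f_+\|$ and $\xi=|Bf-f|/\|f_+\|$. Then $\|\xi\|\le\delta$ by (3). Since $B\ge0$, we have $x\le Bx+\xi$. By (4), the nonnegative vector $Bx+\xi-x$ has inner product $O(\delta)$ with $y$. Consequently
$$
y^\top|Fx-x|\lesssim\delta,\qquad\|Fx\|\ge1-2\delta .
$$
Write $Fx=\Phi b$ and choose $v$ to maximize $|b_v|$, so that $|b_v|\gtrsim1$. By (5), $|(Fx)_i|\ge r_i|b_v|/2$ on $J_v$. Since $x_i=0$ wherever $f_i\le0$, we obtain $\mu(J_v\cap\{f\le0\})\lesssim\delta$. Together with (5), this proves $(\ast)$.

**Step 4: half of each cell lies near one ray.** Fix $v$. For $w\ne v$ and $|t|\le1/2$, consider the nonzero vector
$$
f_{w,t}=t\phi_v-\phi_w-\sum_{k\ne v}\phi_k .
$$
By (5), it is negative on every $J_k$ with $k\ne v$. At $t=-1/2$ it is also negative on $J_v$, so $(\ast)$ gives $\|(f_{w,t})_+\|<\beta\|f_{w,t}\|$. At $t=1/2$ it is at least $r/4$ on $J_v$. Its positive part then has norm at least $\mu(J_v)/(4\|y\|)\gtrsim1$, and the inequality is reversed. By continuity, equality holds at some $t=t_w$.

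Apply $(\ast)$ to $f_{w,t_w}$. The index it provides must be $v$. Hence these $s-1$ vectors are all positive on at least three quarters of the mass of $J_v$. Also $y^\top(f_{w,t_w})_+\lesssim\beta$. By Markov's inequality there is $G_v\subseteq J_v$, with $\mu(G_v)\ge\mu(J_v)/2$, such that
$$
0<f_{w,t_w}(i)\lesssim\beta r_i\qquad\text{for all }i\in G_v,\ w\ne v .
$$

On $G_v$ we have $r_i/2\le\phi_v(i)\le2r_i$. The ratios $\chi_i=(\phi_w(i)/\phi_v(i))_{w\ne v}$ therefore satisfy
$$
(I+\mathbf 1\mathbf 1^\top)\chi_i=(t_w)_{w\ne v}+O(\beta),
$$
so they lie within $O(\beta)$ of one another. Now $z_i$ is the direction of $u_i/\phi_v(i)=a_v+\sum_{w\ne v}\chi_{iw}a_w$, which has norm at least $1/2$. Thus $\{z_i:i\in G_v\}$ has diameter $O(\beta)$. If $s=1$, all directions in $J_1$ coincide and we take $G_1=J_1$.

**Step 5: the coordinates are almost nonnegative.** Replace each $a_v$ by some $z_i$ with $i\in G_v$, and redefine $A$ and $\Phi$. This choice is admissible, so Step 2 still applies. In addition, for some $\beta_1\lesssim\beta$,
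$$
|\phi_w(i)-r_i\mathbb 1\{v=w\}|\le\beta_1r_i\qquad\text{for }i\in G_v .\tag{6}
$$
The vector $f=-\phi_w-2\beta_1\sum_k\phi_k$ is then nonpositive on every $G_v$. By $(\ast)$, $\|f_+\|<\beta\|f\|$. Therefore
$$
\|(\phi_w)_-\|\lesssim\beta\qquad\text{for every }w.\tag{7}
$$

**Step 6: rounding.** Put $\tau=\beta/(\eta\sqrt\delta)$. Then $\beta\le\tau\le\eta\sqrt\delta$ and $\beta/\tau=\eta\sqrt\delta$. Define
$$
x_v=\Big((\phi_v)_+-\tau^{-1}\sum_{w\ne v}(\phi_w)_+\Big)_+ .
$$
These vectors have disjoint supports because $\tau\le1$. By (6), $x_v\ge r/2$ on $G_v$, so $\|x_v\|\ge\mu(G_v)/(2\|y\|)\gtrsim1$.

Form $W$ from $\Phi_+$ by setting to zero, in each row in the support of $x_v$, all entries outside column $v$. Then $W$ is a community basis; let $V_0$ be its span. The entries removed from such a row sum to at most $\tau\phi_v(i)$. With (7), this gives $\|W-\Phi\|_F\lesssim\tau$. Hence
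$$
\|\mathcal P_{V_0}-\mathcal P_S\|_F=\sqrt2\,\|(I-\mathcal P_{V_0})U\|_F\le\sqrt2\,\|(\Phi-W)A\|_F\lesssim\tau\lesssim\frac{h}{\eta\,\delta^{5/2}} .\tag{8}
$$

**Step 7: purity.** Let $f_v=\phi_v-\tau^{-1}\sum_{w\ne v}\phi_w\in S$. By (7), $\|x_v-(f_v)_+\|\lesssim\beta/\tau$. By Lemma 1, $\|Tf_v-f_v\|\lesssim h/\tau$. Since $(f_v)_+\le T(f_v)_++|Tf_v-f_v|$, we obtain
$$
x_v\le Tx_v+\xi_v,\qquad\|\xi_v\|\lesssim\eta\sqrt\delta .
$$
Let $x$ be the unit vector given by Lemma 3 for $V_0$ and these $x_v$. Its coefficients are nonnegative and $O(1)$, so $x\le Tx+\xi$ with $\|\xi\|\lesssim\eta\sqrt\delta$. Taking the inner product with $x$ gives $\|T^\top x\|\ge1-\|\xi\|$. By Lemma 1,
$$
\alpha-2\|\xi\|\le x^\top\Sigma x\le g+(1-g)\|\mathcal P_Sx\|^2+2h .
$$
Using $1-g\ge\gamma$, $h\le\tau\le\eta\sqrt\delta$ and (8), we conclude that
$$
\alpha(V_0)\ge\|\mathcal P_{V_0}x\|^2\ge\alpha_0-O(\eta\sqrt\delta)\ge\alpha_0-\eta .
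$$
Since $\delta=L^{-c_0}$, this and (8) prove Theorem 3. ∎

**Proof of Corollary 1.** Take $\eta=\gamma/2\ge1/L$. If $h\le L^{-c}\eta^2$, apply Theorem 3. Otherwise take any $s$-dimensional coordinate subspace. It has purity one and lies within $\sqrt{2s}\lesssim h$ of $S$.

For the last assertion, put $\Gamma_m=(W_m^\circ)^\top W_0$. Then $W_0-W_m\Gamma_m=(I-E_m)(I-\mathcal P_m)W_0$. Since $\|W_0\|^2\le s$, the weighted average in the statement is at most $8s(h^2+\|\mathcal P_{V_0}-\mathcal P_S\|_F^2)$. ∎

## Appendix D: Proofs of Theorems 4 and 5

We use the following form of Theorem 3 of Gillis and Vavasis (2014). Let $b_1,\dots,b_s$ form a matrix with smallest singular value $\sigma>0$, and put $\varkappa=1+80\max_v\|b_v\|^2/\sigma^2$. Suppose that every $p_i$ is within $\epsilon'$ of $\operatorname{conv}\{b_v\}$ and every $b_v$ is within $\epsilon'$ of some $p_i$. If $\epsilon'<\sigma/(4\sqrt s\,\varkappa)$, then step 5 of Algorithm 1 returns points within $\varkappa\epsilon'$ of the $b_v$, in some order.

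**Lemma 4.** *Let $V_0$ be an $s$-dimensional community space of purity at least $\alpha_*$, with unit-column community basis $W_0$. Put $\epsilon=\|\hat U\hat U^\top-\mathcal P_{V_0}\|_F$. Then steps 2–6 of Algorithm 1 give $\ell(\hat W,W_0)\le(3s/\alpha_*)^c\epsilon$.*

*Proof.* Here $O(\cdot)$ hides absolute powers of $3s/\alpha_*$. Since $\ell\le2\sqrt s$, we may assume that $\epsilon$ is below any fixed negative power of $3s/\alpha_*$.

In this proof only, let $U$ be an orthonormal basis matrix of $V_0$ with $\|\hat U-U\|_F\le\epsilon$, and define $u_i,r_i,z_i$ from it. Write $U=WG$ with $W$ standard. The singular values of $G=(W^\circ)^\top U$ lie in $[\sqrt{\alpha_*},1]$. Let $A$ be $G$ with its rows normalized to unit vectors $a_v$, so that $\|A^{-1}\|\le\alpha_*^{-1/2}$. Take $z_i=a_1$ when $r_i=0$. Then every $z_i$ lies in the cone generated by the $a_v$. Moreover, $z_i=a_v$ on the pure set $C_v$, and $\sum_{i\in C_v}r_i^2\ge\alpha_*$.

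Since $\hat r_j\|\hat z_j-z_j\|\le2\|\hat u_j-u_j\|$, we have $\sum_j\hat r_j^2\|\hat z_j-z_j\|^2\le4\epsilon^2$. Put $t=6\epsilon/\sqrt{\alpha_*}$. By Jensen's inequality, each $\bar z_i$ is within $t$ of a convex combination of the $z_j$.

The set $C_v$ has weight at least $(\sqrt{\alpha_*}-\epsilon)^2\ge\alpha_*/4$. The nodes with $\|\hat z_j-z_j\|>t$ have weight at most $\alpha_*/9$. The points $\hat z_j$ within $t$ of $a_v$ therefore have weight at least $\alpha_*/8$. For any such point $\hat z_i$, the ball in step 3 has radius at most $2t$, so $\|\bar z_i-a_v\|\le3t$.

The vector $k=A^{-1}\mathbf 1$ satisfies $\|k\|\le\sqrt{s/\alpha_*}$ and $\langle k,z_j\rangle\ge1$ for all $j$. Hence $\langle k,\bar z_i\rangle\ge1/2$ for all $i$, and $1\ge\|q\|^2\ge\alpha_*/(4s)$. Minimality of $q$ gives $\langle q,\bar z_i\rangle\ge\|q\|^2$, and so $\langle q,a_v\rangle\in[\alpha_*/(8s),1]$.

The quoted theorem now applies with $b_v=a_v/\langle q,a_v\rangle$ and $\epsilon'=O(\epsilon)$. After reordering, column $v$ of $\hat U\hat A^{-1}$ is within $O(\epsilon)$ of $\|G_{v\cdot}\|\langle q,a_v\rangle$ times column $v$ of $W$. That vector is nonnegative and has norm at least $\alpha_*^{3/2}/(8s)$. Taking positive parts and normalizing leaves an error $O(\epsilon)$. ∎

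**Proof of Theorem 4.** We follow the bias–variance argument of Fan et al. (2019). Let $Z_m=X_m-H_m$, and let $H_m^\dagger$ be the pseudoinverse of $H_m$. Then
$$
\hat{\mathcal P}_m-\mathcal P_m=\Lambda_m+\Lambda_m^\top+R_m,\qquad\Lambda_m=(I-\mathcal P_m)Z_mH_m^\dagger,\qquad\|R_m\|\le24\|Z_m\|^2/\Delta^2 .
$$
If $\|Z_m\|\le\Delta/4$, this follows by integrating the Neumann series of the resolvent over the circle of radius $\Delta/2$ about zero. Otherwise it follows from $\|R_m\|\le1+2\|Z_m\|/\Delta$.

The $\Lambda_m$ are independent and centered. Since $\mathbb EZ_m^2$ is diagonal with entries at most $D$, we have $\mathbb E\|\Lambda_m\|_F^2\le K\zeta^2$. For a symmetric matrix $Z$ with independent centered entries bounded by one and row variance sums at most $D$, Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) show that
$$
\mathbb P(\|Z\|\ge C\sqrt D+t)\le d\,e^{-t^2/C}.
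$$
As $D\ge\log d$, this gives $\mathbb E\|Z_m\|^4\le CD^2$. Hence $\mathbb E\|\hat\Sigma-\Sigma\|^2\le C(K\zeta^2/M+\zeta^4)$.

The matrix $\Sigma_0$ has leading eigenspace $S$, with gap at least $\gamma$. The Davis–Kahan bound of Yu, Wang and Samworth (2015, Theorem 2) gives
$$
\|\hat U\hat U^\top-\mathcal P_S\|_F\le2\sqrt{2s}\,\|\hat\Sigma-\Sigma_0\|/\gamma .
$$
Combine this with $\|\Sigma-\Sigma_0\|\le2h$, Corollary 1 and Lemma 4. ∎

**Proof of Theorem 5.** Reserve $n=\lfloor(1-\gamma_0)d/(8s)\rfloor$ pairs of nodes. Divide the remaining nodes into $s$ pure classes, each of size at least $d/(2s)$. For $\sigma\in\{\pm1\}^n$ and $0<t<1/2$, give the two nodes of pair $j$ the memberships $(\frac12\pm t\sigma_j,\frac12\mp t\sigma_j,0,\dots,0)$. Let all $M$ networks have probability matrix
$$
H^\sigma=\frac Dd\,\Pi_\sigma\big((1-b)\mathbf 1\mathbf 1^\top+bI\big)\Pi_\sigma^\top,\qquad b=\frac{2s\Delta}D\le\frac12,
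$$
and let $S$ be its column space. Then $h=g=0$, and (1) gives $\alpha\ge(1+2sn/d)^{-1}\ge\gamma_0$. The entries of $H^\sigma$ lie in $[D/(2d),D/d]$, and its nonzero eigenvalues are at least $Db/(2s)=\Delta$. The family thus belongs to the class.

By the Varshamov–Gilbert lemma, there are at least $2^{n/8}$ sign vectors at pairwise Hamming distance at least $n/8$. The column norms of $\Pi_\sigma$ do not depend on $\sigma$ and are at most $\sqrt d$. For two of these sign vectors, the squared distance between the unit-column bases is at least $2nt^2/d$ with the labels unchanged. Under any other labeling, the pure nodes contribute at least $1/(2s)$. So $\ell^2\ge c_2t^2$, where $c_2>0$ depends only on $s$ and $\gamma_0$.

Corresponding entries of two matrices $H^\sigma$ differ by at most $4btD/d$. Using $\operatorname{KL}(\operatorname{Ber}(p),\operatorname{Ber}(p'))\le(p-p')^2/(p'(1-p'))$, the divergence between the two laws is at most
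$$
64MdDb^2t^2=256s^2Mdt^2/\zeta^2 .
$$
Take $t=c_3\min\{1,\zeta/\sqrt M\}$, with $c_3$ small in terms of $s$ and $\gamma_0$. The divergence is then at most one tenth of $\log2^{n/8}$, and Fano's inequality completes the proof. ∎
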